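\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Nt}{N_{\mathrm{tot}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Square-root laws for the key in quantum data locking:}\\
\textbf{coherent states and the 50\% erasure channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The locking capacity of a quantum channel, introduced by Guha \emph{et al.},
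allows any secret key that is sublinear in the number $n$ of channel uses. A key
of constant size suffices for a noiseless qubit channel, so one might expect the
choice of sublinear growth to be immaterial. We show that it can decide whether
the capacity is zero. First, consider encodings into mixtures of coherent states
with $N$ photons per mode, against an adversary who holds the channel input. For
a noiseless channel, fixed error and leakage at most $1/10$, and $N$ between a
constant and $n/\log^2 n$, the shortest key for a fixed positive rate below
capacity has $\Theta(\sqrt{n/N})$ bits. The ratio of key to message thus obeys a
shot-noise limit: it scales as the inverse square root of the total photon
number. Our protocols approach the upper bound $g(N)-\log_2(1+N)$ of Guha
\emph{et al.} on the rate. Second, consider the 50\% erasure channel with
arbitrary entangled inputs, against an adversary who holds the environment, with
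leakage averaged over her outcomes. For positive rates below an explicit
constant, and error and leakage $\eps$ between $e^{-cn}$ and a small constant
$c$, the shortest key has $\Theta(\sqrt{n\log(1/\eps)})$ bits. The weak locking
capacity of this channel is therefore positive if and only if the permitted key
length divided by $\sqrt n$ tends to infinity.
\end{abstract}

\section{Introduction}

A classical cipher that conceals a random message from an unbounded adversary
must use a key about as long as the message \cite{S49}. A quantum ciphertext can
do much better if security is judged by the outcomes of the adversary's
measurements. This is the \emph{locking effect} \cite{DHLST,HLSW,DFHL}. In its
strongest form, due to Fawzi, Hayden, and Sen (FHS) \cite{FHS}, a key of
$O(\log(1/\eps))$ bits conceals a message of any length up to a leakage $\eps$.
Lloyd proposed optical devices based on this effect and called them quantum
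enigma machines \cite{QEM}.

Guha \emph{et al.} \cite{Guha} asked how much of the effect survives noise and
the restriction to laser light. They defined the weak and strong \emph{locking
capacities}, for an adversary who holds the channel's environment or its input,
respectively. Both definitions allow $o(n)$ bits of key for $n$ channel uses. The
authors mentioned that one could insist on a particular budget, such as $\log n$
or $\sqrt n$ bits. They chose not to, because their upper bounds do not depend on
the budget and because the FHS protocol uses so little key. They also showed that
coherent states with $N$ photons per mode lock at most $g(N)-\log_2(1+N)$ bits
per mode in the strong sense, where $g(N)$ is the entropy of a thermal state.
They left open whether this rate can be reached, and whether the 50\% erasure
channel has a nonzero weak locking capacity.

Later work has concentrated on constructions. Winter \cite{Winter} found channels
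whose weak locking capacity far exceeds their private capacity. They include
symmetric channels, for which the private capacity vanishes and the initial key
cannot be generated by a private code. Lupo and Lloyd gave protocols for erasure
channels \cite{LL1} and for coherent states \cite{LL2}. These consume key at a
linear rate, and replenish it under the assumption that the adversary's quantum
memory has a finite lifetime. As far as we know, for both the 50\% erasure
channel and noiselessly transmitted coherent states, the only earlier lower bound
on the key is the general one of order $\log(1/\eps)$ \cite{FHS}, which does not
grow with $n$.

In this paper we determine the order of the key length in both settings. The
answer has a simple physical origin. The photon number of a laser pulse
fluctuates by the square root of its mean, and so does the number of systems that
survive erasure. The receiver must decode when the fluctuation is downward, and
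the adversary must fail when it is upward. We prove that no encoding can bridge
this interval without paying for it in key.

\section{Summary of results}

Section~\ref{sec:def} defines locking with a prescribed key budget. Write $\ell$
for the length of the message and $\kappa$ for that of the key, in bits.
Section~\ref{sec:instr} then introduces the tool behind both lower bounds. It is
a quantum instrument that changes little under a small loss whenever the message
can be decoded with a short key.

Section~\ref{sec:coh} concerns encodings into arbitrary mixtures of $n$-mode
coherent states, with $\Nt$ photons in total on average. For strong locking over
any channel, with error and leakage at most $1/10$, we prove the one-shot bound
\[
\ell\le\kappa+\log_2\binom{n+r}{r}+17,\qquad
r=\bigl\lceil 10^5(\kappa+1)\sqrt{\Nt}\,\bigr\rceil .
\]
At a fixed number of photons per mode, any positive rate therefore costs
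$\Omega(\sqrt n)$ bits of key.

Section~\ref{sec:era} concerns weak locking over the 50\% erasure channel of any
fixed dimension $d$, with no restriction on the inputs. Any fixed positive rate
costs $\Omega(\sqrt{n\log(1/\eps)})$ bits of key when $e^{-cn}\le\eps\le c$. Here
$c>0$ depends on the rate and on $d$.

Section~\ref{sec:prot} gives protocols whose keys match both bounds up to
constant factors. With a budget of $\kappa(n)=o(n)$ bits, the resulting
capacities are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Setting & Capacity is zero if & Capacity if $\kappa(n)/\sqrt n\to\infty$\\ \hline
Coherent-state mixtures, noiseless, strong & $\kappa(n)=o(\sqrt n)$ & $g(N)-\log_2(1+N)$\\
50\% erasure channel, weak & $\kappa(n)=O(\sqrt n)$ & $\ge\frac{\log_2e}{2}\sum_{i=2}^d\frac1i$
\end{tabular}
\end{center}
Our protocols use private randomness at the sender, as wiretap codes do, and we
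make no claim of computational efficiency. The lower bounds hold for both
security criteria in the literature. The optical protocol meets the stronger
criterion of Ref.~\cite{Guha}, and the erasure protocol meets the averaged
criterion of Ref.~\cite{Winter}.

Terms of order $\sqrt n$ are familiar as corrections to the size of optimal codes
(see Ref.~\cite{Wilde26} for the erasure channel). Here a resource of that order
controls the first-order rate.

\section{Notation}

We write $\log$ for $\log_2$ and $g(x)\equiv(x+1)\log(x+1)-x\log x$, so that
\[
g(N)-\log(1+N)=N\log(1+1/N).
\]
The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ denote the operator (or
vector) norm, the trace norm, and the Hilbert--Schmidt norm. Von Neumann entropy
and mutual information are written $H$ and $I$.

For $\alpha\in\mathbb{C}^n$, the $n$-mode coherent state is $\ket\alpha$. The
operator $\hat n_\alpha\equiv\sum_i(a_i-\alpha_i)^\dag(a_i-\alpha_i)$ counts
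photons relative to it. Its eigenspaces with eigenvalue at most $r$ have total
dimension $\binom{n+r}{r}\le2^{ng(r/n)}$. For $n$ qudits and $S\subseteq[n]$, we
write $A_S$ for the qudits with indices in $S$.

\section{Locking with a prescribed key budget}\label{sec:def}

\begin{definition}[Locking protocol]
A protocol consists of input states $\rho_{m,k}$, for $m\in\cM$ and $k\in\cK$,
and a POVM $\{\Lambda^{(k)}_m\}_m$ on the channel output for each $k$. The
message $M$ and the classical key $K$ are independent and uniform. We set
$\ell\equiv\log|\cM|$ and $\kappa\equiv\log|\cK|$. The \emph{error} is the
probability that Bob's outcome differs from $M$. The \emph{leakage} is the
supremum of
\begin{equation}\label{eq:leak}
\sum_y p_Y(y)\sum_m\Bigl|p_{M|Y}(m|y)-\frac1{|\cM|}\Bigr|
\end{equation}
over all measurements of Eve, who does not know $K$ and whose outcome is $Y$. She
measures the channel input in a \emph{strong} protocol and the environment in a
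\emph{weak} protocol.
\end{definition}

This is essentially the criterion of Winter \cite{Winter}. Guha \emph{et al.}\
require the inner sum in (\ref{eq:leak}) to be at most $\eps$ for every outcome
of every measurement. We call a protocol with this stronger property
\emph{pointwise $\eps$-secure}.

\begin{definition}[Capacity with a key budget]
A rate $R$ is achievable with budget $\kappa(n)$ if, for all $\eps>0$ and all
large $n$, some protocol for $n$ channel uses has $\ell\ge n(R-\eps)$,
$\kappa\le\kappa(n)$, and error and leakage at most $\eps$. The locking capacity
with this budget is the supremum of such rates.
\end{definition}

\begin{definition}[Coherent-state protocol]
A protocol on $n$ modes is a coherent-state protocol with $\Nt>0$ photons if
$\rho_{m,k}=\int P_{m,k}(d\alpha)\proj\alpha$ for probability measures $P_{m,k}$,
and the mean of $|\alpha|^2$ over $m$, $k$, and $\alpha$ is at most $\Nt$.
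\end{definition}

The codewords in Ref.~\cite{Guha} are the special case in which each $P_{m,k}$ is
a point mass.

\section{An instrument that is stable under loss}\label{sec:instr}

By an \emph{ensemble} we mean a family $\{\tau_m\}_{m\in\cM}$ of positive
finite-rank operators whose sum $\rho$ has trace one. It is \emph{decodable with
error $q$} if there are decompositions $\tau_m=\sum_{k\in\cK}\tau_{m,k}$ into
positive operators, and POVMs $\{\Lambda_m^{(k)}\}_m$, such that
$\sum_{m,k}\Tr\tau_{m,k}(I-\Lambda^{(k)}_m)\le q$.

Let $\tau_m=\sum_{\lambda>0}\lambda\Pi_{m,\lambda}$ be the spectral
decomposition. For $u>0$, and for $X$ supported on the support of $\rho$, define
\[
W_{m,u}\equiv\sum_{\lambda>0}\lambda\,\Pi_{m,\lambda}(\rho+u\lambda)^{-1},
\qquad
\mathcal{D}_\rho(X)\equiv\int_0^\infty(\rho+v)^{-1}X(\rho+v)^{-1}dv .
\]
Given $\delta\in(0,1)$, we also define an interval, its logarithmic length, and a
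potential:
\[
U\equiv\bigl[\delta,\,|\cK|/\delta^2\bigr],\qquad
L\equiv\ln\bigl(|\cK|/\delta^3\bigr),\qquad
\Phi\equiv\sum_m\int_U\Tr\tau_mW_{m,u}\,du .
\]

\begin{lemma}\label{lem:instr}
Every ensemble has the following properties.
\begin{enumerate}
\item[(a)] $\int_0^\infty W_{m,u}^\dag W_{m,u}\,du=\mathcal{D}_\rho(\tau_m)$ and
$\int_0^\infty W_{m,u}\rho W_{m,u}^\dag\,du=\tau_m$.
\item[(b)] We have $0\le\Phi\le L$. Let $V_{A\to A'F}$ be an isometry, and let
$W'_{m,u}$ and $\Phi'$ belong to the ensemble $\tau'_m=\Tr_FV\tau_mV^\dag$. Then
\[
\sum_m\int_U\bigl\|\bigl(VW_{m,u}-(W'_{m,u}\otimes I_F)V\bigr)\rho^{1/2}\bigr\|_2^2\,du
\le\Phi-\Phi' .
\]
\item[(c)] If the ensemble is decodable with error $q$, then there are operators
$0\le Y_m\le I$ with
\begin{equation}\label{eq:Y}
\sum_mY_m^2\le\frac{|\cK|}{4\delta}I,\qquad
\sum_m\Tr\tau_m(I-Y_m)^2\le q+\delta ,
\end{equation}
and furthermore
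\begin{equation}\label{eq:out}
\sum_m\int_{u\notin U}\Tr W_{m,u}\rho W_{m,u}^\dag\,du\le q+3\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity follows from the orthogonality of the $\Pi_{m,\lambda}$
and the substitution $v=u\lambda$. For the second, observe that for $x>0$,
\[
\int_0^\infty\frac{x\,du}{(x+u\lambda)(x+u\lambda')}
=\int_0^\infty\frac{dv}{(1+v\lambda)(1+v\lambda')} .
\]
This does not depend on $x$, and it equals $1/\lambda$ if $\lambda=\lambda'$.
After integration, the operator between $\Pi_{m,\lambda}$ and $\Pi_{m,\lambda'}$
is thus a multiple of the support projector of $\rho$. Since $\tau_m\le\rho$,
only the terms with $\lambda=\lambda'$ survive, and they sum to $\tau_m$.

(b) Put $G(u)\equiv u\sum_m\Tr\tau_mW_{m,u}
=\sum_{m,\lambda}u\lambda^2\Tr\Pi_{m,\lambda}(\rho+u\lambda)^{-1}$. Then
\begin{equation}\label{eq:G}
\frac{dG}{du}=\sum_m\Tr W_{m,u}\rho W_{m,u}^\dag,\qquad G(\infty)=1,\qquad
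0\le G(u)\le u\sum_m\Tr\tau_m\rho^{-1}\tau_m\le u ,
\end{equation}
where $\rho$ is inverted on its support. Hence $\Phi=\int_UG(u)\,du/u$ lies in
$[0,L]$.

For a bounded operator $X$, consider the quadratic functional
\[
\mathcal{J}_{m,u}(X)\equiv\Tr X\rho X^\dag+u\Tr X^\dag\tau_mX
-2\operatorname{Re}\Tr\tau_mX .
\]
The definition of $W_{m,u}$ gives $W_{m,u}\rho+u\tau_mW_{m,u}=\tau_m$. Completing
the square, we find
\begin{equation}\label{eq:square}
\mathcal{J}_{m,u}(X)=-\Tr\tau_mW_{m,u}+\|(X-W_{m,u})\rho^{1/2}\|_2^2
+u\|\tau_m^{1/2}(X-W_{m,u})\|_2^2 .
\end{equation}
Apply this to the ensemble $\{V\tau_mV^\dag\}$, whose operators are
$VW_{m,u}V^\dag$, with $X=W'_{m,u}\otimes I_F$. The left side then depends only
on the marginals on $A'$ and equals $-\Tr\tau'_mW'_{m,u}$. Dropping the last
term, summing over $m$, and integrating over $U$ proves (b).

(c) Let $\Sigma_m\equiv\sum_k\Lambda_m^{(k)}$ and
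$Y_m\equiv\Sigma_m(\Sigma_m+\delta)^{-1}$. Then $Y_m^2\le\Sigma_m/(4\delta)$, and
for every $k$,
\[
(I-Y_m)^2\le\delta(\Sigma_m+\delta)^{-1}
\le\delta(\Lambda^{(k)}_m+\delta)^{-1}\le(1+\delta)I-\Lambda_m^{(k)} .
\]
The middle inequality holds because the inverse reverses operator order, and the
other two are scalar inequalities. This proves (\ref{eq:Y}). Taking $X=Y_m/u$ in
(\ref{eq:square}) now gives
\[
1-G(u)\le\sum_m\Bigl[\Tr\tau_m(I-Y_m)^2+\frac1u\Tr\rho Y_m^2\Bigr]
\le q+\delta+\frac{|\cK|}{4\delta u}.
\]
By (\ref{eq:G}), the left side of (\ref{eq:out}) equals
$G(\delta)+1-G(|\cK|/\delta^2)\le q+3\delta$.
\end{proof}

Since $\mathcal{D}_\rho(\rho)$ is the support projector of $\rho$, part (a) says
that the $W_{m,u}$ form an instrument on that support. Applied to $\rho$, it
generates a message together with its ciphertext. It also describes attacks. For
any decomposition $\rho=\sum_y\rho_y$ into positive operators, the operators
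$\Gamma_y\equiv\mathcal{D}_\rho(\rho_y)$ form a POVM on the support of $\rho$,
and
\begin{equation}\label{eq:dual}
\Tr\tau_m\Gamma_y=\Tr\rho_y\mathcal{D}_\rho(\tau_m)
=\int_0^\infty\Tr W_{m,u}\rho_yW_{m,u}^\dag\,du .
\end{equation}

\begin{remark}
The POVM $\{\Gamma_y\}$ is the variant of the pretty good measurement studied by
Beigi and Tomamichel \cite{BT}. Part (b) comes from the resolvent and variational
proofs of data processing \cite{Kosaki,Petz}, and is closely related to their
stability versions \cite{CV,JRSWW}. What matters for locking is part (c): a short
key confines $u$, with high probability, to an interval of logarithmic length
$O(\kappa+\log(1/\delta))$, however long the message is.
\end{remark}

\section{A lower bound on the key for coherent-state encodings}\label{sec:coh}

A coherent state is almost unchanged by the loss of a fraction of its energy that
is small compared to $1/\sqrt{\Nt}$. We divide such a loss into many steps and
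find one at which the potential hardly moves. At that step the instrument creates
few photons relative to its input, and this lets Eve narrow the message down to a
short list. We have not optimized the constants.

\begin{theorem}\label{thm:coh}
Consider a strong coherent-state protocol on $n$ modes with $\Nt$ photons, for
any channel. If its error and leakage are at most $1/10$, then
\[
|\cM|\le10^5\,|\cK|\binom{n+r}{r},\qquad\text{where }
r=\bigl\lceil10^5(\kappa+1)\sqrt{\Nt}\,\bigr\rceil .
\]
\end{theorem}

\begin{proof}
Absorbing the channel into Bob's POVMs, we may take it to be noiseless. We may
also take every $P_{m,k}$ to have finite support, at the price of replacing
$1/10$ by $0.101$. Indeed, approximating $\alpha$ pointwise by simple functions
of no larger norm approximates each $\rho_{m,k}$ in trace norm. Set
\[
\delta\equiv10^{-3},\qquad J\equiv\lceil200L\rceil,\qquad
r\equiv\bigl\lceil17J\sqrt{\Nt}\,\bigr\rceil .
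\]
This $r$ is no larger than the one in the statement, so it suffices to prove the
bound for it.

\emph{Choosing the attenuation.} For $0\le i\le J$, pass the ensemble
$\tau_m=(|\cM||\cK|)^{-1}\sum_k\rho_{m,k}$ through a pure-loss channel of
transmissivity $\eta_i\equiv e^{-i/r}$. We have
\[
\bigl\|\ket\alpha-\ket{\sqrt{\eta_i}\alpha}\bigr\|^2
=2-2e^{-|\alpha|^2(1-\sqrt{\eta_i})^2/2}\le|\alpha|^2\Bigl(\frac J{2r}\Bigr)^2,
\]
and the mean of the right side is at most $1/34^2$. The square root of Bob's
error is the $L^2$ norm of the random vector
$(I-\Lambda_m^{(k)})^{1/2}\ket\alpha$. By the triangle inequality, his original
POVMs therefore decode each attenuated ensemble with error at most
$(\sqrt{0.101}+1/34)^2<0.121$.

The potentials $\Phi_0,\dots,\Phi_J$ of these ensembles lie in $[0,L]$, so
$\Phi_i-\Phi_{i+1}\le L/J\le1/200$ for some $i<J$. From now on $\tau_m$,
$W_{m,u}$, and $Y_m$ refer to the $i$th ensemble. We rescale the amplitudes and
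write its average state as $\rho=\sum_\alpha P(\alpha)\proj\alpha$.

\emph{The instrument creates few photons.} Put
$v_{m,u,\alpha}\equiv\sqrt{P(\alpha)}\,W_{m,u}\ket\alpha$, and let $\Pi_\alpha$
project onto $\hat n_\alpha\le r$. Let $V$ be the beamsplitter isometry of
transmissivity $t\equiv e^{-1/r}$, which leads to the next ensemble. Let
$Q_\alpha$ project its reflected modes onto the orthogonal complement of
$\ket{\sqrt{1-t}\,\alpha}$. Then
\[
Q_\alpha(W'_{m,u}\otimes I)V\ket\alpha=0,\qquad
V^\dag Q_\alpha V=I-t^{\hat n_\alpha}\ge\tfrac12(I-\Pi_\alpha).
\]
The first equality holds because
$V\ket\alpha=\ket{\sqrt t\,\alpha}\ket{\sqrt{1-t}\,\alpha}$. For $\alpha=0$, the
second says that $j$ photons are all transmitted with probability $t^j$, and the
general case follows by displacement. Consequently,
\[
\|(I-\Pi_\alpha)v_{m,u,\alpha}\|^2
\le2P(\alpha)\bigl\|\bigl(VW_{m,u}-(W'_{m,u}\otimes I)V\bigr)\ket\alpha\bigr\|^2 .
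\]
We use this and Lemma~\ref{lem:instr}(b) for $u\in U$, and (\ref{eq:out}) for
$u\notin U$, to obtain
\begin{equation}\label{eq:few}
\sum_{m,\alpha}\int_0^\infty\|(I-\Pi_\alpha)v_{m,u,\alpha}\|^2du
\le0.01+0.124=0.134 .
\end{equation}
In addition, Lemma~\ref{lem:instr}(a) and (\ref{eq:Y}) give
\begin{equation}\label{eq:pass}
\sum_{m,\alpha}\int_0^\infty\|(I-Y_m)v_{m,u,\alpha}\|^2du
=\sum_m\Tr\tau_m(I-Y_m)^2\le0.122 .
\end{equation}

\emph{The attack.} Eve attenuates the signal by $\eta_i$ and measures
$\Gamma_\alpha\equiv\mathcal{D}_\rho(P(\alpha)\proj\alpha)$. On outcome $\alpha$
she writes down the list
$\mathcal{L}_\alpha\equiv\{m:\|\Pi_\alpha Y_m\|>1/10\}$. By (\ref{eq:Y}),
\begin{equation}\label{eq:list}
|\mathcal{L}_\alpha|\le100\sum_m\Tr\Pi_\alpha Y_m^2
\le25000\,|\cK|\binom{n+r}{r}.
\end{equation}
Any vector can be written as
$v=(I-\Pi_\alpha)v+\Pi_\alpha Y_mv+\Pi_\alpha(I-Y_m)v$. For
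$m\notin\mathcal{L}_\alpha$ this implies
$0.9\|v\|\le\|(I-\Pi_\alpha)v\|+\|(I-Y_m)v\|$. Thus the list misses the message
with probability
\[
\sum_\alpha\sum_{m\notin\mathcal{L}_\alpha}\Tr\tau_m\Gamma_\alpha
=\sum_\alpha\sum_{m\notin\mathcal{L}_\alpha}\int_0^\infty\|v_{m,u,\alpha}\|^2du
\le\Bigl(\frac{\sqrt{0.134}+\sqrt{0.122}}{0.9}\Bigr)^2<\frac23 .
\]
The equality is (\ref{eq:dual}), and the first inequality follows from
(\ref{eq:few}), (\ref{eq:pass}), and Minkowski's inequality. On the other hand,
the bound on the leakage shows that the list contains the message with
probability at most $\max_\alpha|\mathcal{L}_\alpha|/|\cM|+0.051$. Hence
$|\cM|\le4\max_\alpha|\mathcal{L}_\alpha|$, and (\ref{eq:list}) completes the
proof.
\end{proof}

\begin{corollary}\label{cor:coh}
For every $R>0$ there is a $c>0$ such that, for all large $n$ and all $N>0$, a
protocol as in Theorem~\ref{thm:coh} with $\Nt=nN$ and $\ell\ge nR$ has
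$\kappa+1\ge c\min\{n,\sqrt{n/N}\}$.
\end{corollary}

\begin{proof}
The theorem gives
$R\le(\kappa+17)/n+g\bigl(10^5(\kappa+1)\sqrt{N/n}+1/n\bigr)$, and $g(x)\to0$ as
$x\to0$.
\end{proof}

\section{A lower bound on the key for the 50\% erasure channel}\label{sec:era}

The $d$-dimensional 50\% erasure channel $\mathcal{E}_d$ hands its input to Bob
or to Eve with equal probability, and gives the other party an erasure flag. The
inputs may now be entangled, so there is no analogue of the amplitude $\alpha$.
Instead, we apply the instrument several times to a random set of qudits. If the
message is locked, each application creates a large correlation with that set.
Stability forces a similar correlation with a disjoint set, which the instrument
has never touched. The latter correlations cannot keep accumulating.

\begin{theorem}\label{thm:era}
For every $d\ge2$ and $R>0$ there is a $c>0$ with the following property. If
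$e^{-cn}\le\eps\le c$, then every weak protocol for $\mathcal{E}_d^{\otimes n}$
with $\ell\ge nR$ and with error and leakage at most $\eps$ has
\[
\kappa\ge c\sqrt{n\ln(1/\eps)} .
\]
\end{theorem}

\begin{proof}
Suppose that $\kappa<c\sqrt{n\ln(1/\eps)}$. We derive a contradiction for small
$c$. Set
\[
\delta\equiv\eps^{1/4},\qquad
\gamma\equiv\sqrt{\frac{\ln(1/\eps)}{8n}}\le\frac14 .
\]
For $S\subseteq[n]$, let $\{\tau^S_m\}$ be the marginal on $A_S$ of the input
ensemble, and let $\rho^S$, $W^S_{m,u}$, and $\Phi(S)$ belong to it. Let $q(S)$
be Bob's error when he receives $A_S$. Let $s(S)$ be half of the leakage to an
adversary who holds $A_S$. Each party receives a uniformly random set and knows
which set it is. Hence $q$ and $s$, which take values in $[0,1]$, have mean at
most $\eps$ over uniform $S$.

\emph{Choosing the density.} Let $\E_p$ denote the average over sets that contain
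each index independently with probability $p$. For $p\in[1/2-\gamma,1/2]$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tilt}
\E_p\,q(S),\ \E_p\,s(S)\le\sqrt\eps\,(1+4\gamma^2)^{n/2}\le\delta .
\end{equation}
Differentiating the product measure gives Russo's formula \cite{Russo},
\[
\frac{d}{dp}\E_p\Phi(S)=\sum_{i=1}^n\E_p\bigl[\Phi(S\cup i)-\Phi(S\setminus i)\bigr].
\]
Since $0\le\Phi\le L$, this derivative is at most $L/\gamma$ for some $p$ in the
interval. Fix such a $p$, and define $\zeta_i(S)\ge0$ by
\[
\zeta_i(S)^2\equiv\Phi(S\cup i)-\Phi(S\setminus i)
+2q(S\cup i)+2q(S\setminus i)+12\delta .
\]
The laws of $S\cup i$ and $S\setminus i$ have densities at most $4$ and $2$
relative to that of $S$. Using (\ref{eq:tilt}) and
$L=\kappa\ln2+\frac34\ln(1/\eps)$, we obtain
\begin{equation}\label{eq:z}
\frac1n\sum_i\E_p\,\zeta_i(S)^2\le z^2\equiv\frac L{\gamma n}+24\delta=O(c^{1/4}).
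\end{equation}

\emph{Repeating the instrument.} Consider the map
\[
\mathcal{I}_S(\sigma)\equiv\sum_m\proj m\otimes
\int_0^\infty W^S_{m,u}\,\sigma\,W^{S\dag}_{m,u}\,du ,
\]
which acts on $A_S$ and is completely positive and trace non-increasing. Suppose
that a state $\sigma$ has marginal $\rho^S$ on $A_S$. By
Lemma~\ref{lem:instr}(a), the output is then a state whose marginal on the new
register and $A_S$ is $\sum_m\proj m\otimes\tau_m^S$. Its marginal on $A_S$ is
again $\rho^S$, and its marginal on all the other systems of $\sigma$ is
unchanged. Let $\Omega^t_S$ be the state on $M_1\cdots M_tA^n$ obtained by
applying $\mathcal{I}_S$ to $\rho^{[n]}$ a total of $t$ times. We claim that
\begin{equation}\label{eq:stable}
\tfrac12\bigl\|\Omega^t_{S\cup i}-\Omega^t_{S\setminus i}\bigr\|_1\le t\,\zeta_i(S).
\end{equation}

To see this, let $\sigma$ have marginal $\rho^{S\cup i}$ on $A_{S\cup i}$, and
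let $\psi$ purify $\sigma$. Regard $(W^{S\cup i}_{m,u}\psi)_{m,u}$ and
$(W^{S\setminus i}_{m,u}\psi)_{m,u}$ as unit vectors in an $L^2$ space over
$(m,u)$. Their squared distance is at most $\zeta_i(S)^2$. This follows from
Lemma~\ref{lem:instr}(b) for $u\in U$, and from (\ref{eq:out}) and
$\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$ for $u\notin U$. Dephasing $m$ and discarding
$u$ and the purifying system gives
$\frac12\|\mathcal{I}_{S\cup i}(\sigma)-\mathcal{I}_{S\setminus i}(\sigma)\|_1\le\zeta_i(S)$.
Now write
\[
\Omega^t_{S\cup i}-\Omega^t_{S\setminus i}
=\sum_{j=0}^{t-1}\mathcal{I}_{S\setminus i}^{\,t-1-j}\circ
(\mathcal{I}_{S\cup i}-\mathcal{I}_{S\setminus i})(\Omega^j_{S\cup i}).
\]
Each $\Omega^j_{S\cup i}$ has the required marginal, and
$\mathcal{I}_{S\setminus i}$ does not increase the trace norm. This proves
(\ref{eq:stable}).

For $S,T\subseteq[n]$, define
\[
F_t(T,S)\equiv I(M_t;A_T|M_{<t})_{\Omega^t_S}.
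\]
We estimate this quantity for equal sets and for disjoint sets, and then compare
the two cases.

\emph{Equal sets.} We have
\begin{align}
F_t(S,S)&\ge I(M_t;A_S)-I(M_t;M_{<t})\nonumber\\
&\ge\bigl[(1-q(S))\ell-1-\kappa\bigr]-\bigl[s(S)\ell+1\bigr].\label{eq:equal}
\end{align}
The first inequality follows from the chain rule and data processing. The first
bracket follows from Fano's inequality: $M_tA_S$ is in the same state as $MA_S$
in the protocol, and withholding a classical key reduces quantum mutual
information by at most $\kappa$. For the second bracket, note that the values of
$M_{<t}$ decompose $\rho^S$ just before the $t$th step. By (\ref{eq:dual}), the
pair $(M_t,M_{<t})$ is then distributed as the message and the outcome $Y$ of a
measurement on $A_S$. If $p_{M|Y=y}$ is at total variation distance $x_y$ from
uniform, then $\ell-H(M|Y=y)\le x_y\ell+1$ by the Fannes--Audenaert inequality
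\cite{A07}. The mean of $x_y$ is at most $s(S)$.

\emph{Disjoint sets.} If $T\cap S=\emptyset$, later applications of
$\mathcal{I}_S$ do not change the state of $M_1\cdots M_tA_T$. For every integer
$J\ge1$, the chain rule gives
\begin{equation}\label{eq:disj}
\sum_{t=1}^JF_t(T,S)=I(M_1\cdots M_J;A_T)_{\Omega^J_S}\le|T|\log d .
\end{equation}

\emph{Comparison.} For $\chi\in[0,p]$, choose $(S,T)$ by treating the indices
independently. Each index lies in both sets with probability $\chi$, in $S$ alone
with probability $p-\chi$, and in $T$ alone with probability $p-\chi$. Each set
has the law used in $\E_p$. The sets are equal for $\chi=p$ and disjoint for
$\chi=0$. Differentiation gives
\[
\frac d{d\chi}\E F_t(T,S)=\sum_i\E\bigl[\Delta_i(T,S\cup i)-\Delta_i(T,S\setminus i)\bigr],
\]
where
\[
\Delta_i(T,S)\equiv F_t(T\cup i,S)-F_t(T\setminus i,S)
=H(A_i|A_{T\setminus i}M_{<t})_{\Omega_S^t}-H(A_i|A_{T\setminus i}M_{\le t})_{\Omega^t_S}.
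\]
The Alicki--Fannes--Winter inequality \cite{W16} states that a conditional
entropy of a qudit differs by at most $2x\log d+g(x)$ between states with
$\frac12\|\sigma-\sigma'\|_1\le x$. The size of the conditioning system does not
enter. Put $\omega(x)\equiv4x\log d+2g(x)$, which is concave and increasing. For
$t\le J$, (\ref{eq:stable}) and (\ref{eq:z}) give
\[
\Bigl|\frac d{d\chi}\E F_t(T,S)\Bigr|\le\sum_i\E_p\,\omega(t\zeta_i(S))\le n\,\omega(Jz).
\]
We integrate over $\chi$, average over $t\le J$, and use (\ref{eq:tilt}),
(\ref{eq:equal}), (\ref{eq:disj}), and $p\le1/2$. The result is
\[
(1-2\delta)R-\frac{\kappa+2}{n}\le\frac{\log d}{2J}+\frac{\omega(Jz)}2 .
\]
Take $J=\lceil(\log d)/R\rceil$. The hypotheses imply $n\ge c^{-1}\ln(1/c)$, so
$\delta$, $z$, and $(\kappa+2)/n$ all tend to zero uniformly as $c\to0$. The left
side tends to $R$ and the right side to at most $R/2$, which is a contradiction.
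\end{proof}

\section{Locking protocols with keys of optimal order}\label{sec:prot}

Both of our protocols use the following encoder. Let $1\le\ell\le b\le h$ be
integers and let $\theta\in(0,1)$. Take $2^h$ labels $x$, divided into blocks of
size $2^b$. Take $Q\equiv\lceil(h+1)/\theta^2\rceil$ maps $f_1,\dots,f_Q$ from
the labels to $\cM=\{0,1\}^\ell$, each of which assumes every value equally often
on every block. The key names a block and a seed $s\in[Q]$, so that
\begin{equation}\label{eq:key}
\kappa=h-b+\log Q .
\end{equation}
To send $m$, Alice picks a uniformly random $x$ in the block with $f_s(x)=m$ and
transmits a signal labeled by $x$. Bob identifies $x$ within the block and
applies $f_s$. Overall, $x$ and $s$ are independent and uniform, and $M=f_s(x)$.
Inverting a randomness extractor in this way is an idea of Winter \cite{Winter},
and keyed random codebooks appear in Refs.~\cite{LL1,LL2}.

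The next lemma, proved in the appendix, collects the properties we need. For
$n\ge2$, put
\[
D_n(t)\equiv\prod_{i=1}^{n-1}(1+t/i).
\]
Then $D_n(j)$ is the dimension of the space of $j$ photons in $n$ modes. The
function $\log D_n$ is concave and increasing, and it vanishes at zero.

\begin{lemma}\label{lem:code}
The maps $f_s$ can be chosen so that the following holds for all unit vectors
$v_x\in\mathbb{C}^D$ and all $p\in[1,2]$. Put
$\tau_m\equiv\E_{x,s}[\mathbf{1}\{f_s(x)=m\}\proj{v_x}]$,
$\rho\equiv\sum_m\tau_m$, and
$B\equiv\max_{\|\phi\|=1}\sum_x|\langle\phi|v_x\rangle|^{2p}$.
\begin{enumerate}
\item[(a)] For every $\Gamma\ge0$,
\[
\sum_m\bigl|\Tr\Gamma(\tau_m-\rho/|\cM|)\bigr|
\le2\theta\Tr\Gamma\rho+2B\,2^{(1-1/p)\ell-h}\Tr\Gamma .
\]
\item[(b)] Let the $v_x$ be independent copies of a random unit vector $v$ with
$\E\proj v=I/D$. Then Bob can identify $x$ within its block with expected error
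at most $2^b/D$. If also $\E|\langle\phi|v\rangle|^{2p}\le2^{-h}$ for all unit
$\phi$, then $\E B\le C_1h$ for a universal constant $C_1$.
\item[(c)] For $\xi$ uniform on the unit sphere of $\mathbb{C}^n$, for
$\xi_1,\dots,\xi_j$ independent and uniform on that of $\mathbb{C}^d$, and for
unit vectors $\phi$ in the respective spaces,
\[
\E|\langle\phi|\xi^{\otimes j}\rangle|^{2p}\le\frac1{D_n(pj)},\qquad
\E|\langle\phi|\xi_1\otimes\cdots\otimes\xi_j\rangle|^{2p}\le\frac1{D_d(p)^j}.
\]
\end{enumerate}
\end{lemma}

\subsection{Coherent states}

\begin{theorem}\label{thm:cohprot}
Fix $\eps,\nu\in(0,1)$. For all large $n$ and all $N\in[n^{-1/2},n^2]$, there is
a strong coherent-state protocol for the noiseless channel on $n$ modes with $nN$
photons that has error at most $\eps$, is pointwise $\eps$-secure, and satisfies
\[
\ell=\bigl\lfloor(1-\nu)\,n\,[g(N)-\log(1+N)]\bigr\rfloor,\qquad
\kappa\le9\log(1+1/N)\sqrt{nN\ln(5/\eps)}+O(\log n).
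\]
The implied constant depends only on $\eps$ and $\nu$.
\end{theorem}

\begin{proof}
Write $E\equiv nN$, $\beta\equiv\log(1+1/N)$, and $\varphi\equiv\log D_n$, so
that $\ell=\lfloor(1-\nu)E\beta\rfloor$. Both $E$ and $E\beta$ are at least
$\sqrt n$. Set
\begin{gather*}
\theta\equiv\frac\eps5,\qquad\gamma\equiv\sqrt{\frac{2\ln(1/\theta)}E},\qquad
w\equiv3\gamma E,\qquad y\equiv\frac{8\log n}{\nu\beta},\qquad j_*\equiv E+w+y,\\
b\equiv\lfloor\varphi(E-w)+\log(\theta/3)\rfloor,\qquad
h\equiv\lfloor\varphi(j_*)\rfloor .
\end{gather*}
Uniformly in $N$, we have $w,y=o(E)$. Comparing
$\varphi'(t)=\log e\sum_{i=1}^{n-1}(t+i)^{-1}$ with an integral shows that
$\varphi'(t)=(1+o(1))\beta$ for $E-w\le t\le j_*$. Concavity gives
$\varphi(t)\ge t\varphi'(t)$, so $\ell\le b$ for large $n$. Also $h=O(n\log n)$.
By (\ref{eq:key}), $\kappa\le(1+o(1))(2w+y)\beta+O(\log n)$, which gives the
stated key length because $6\sqrt2<9$.

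\emph{Signals.} Draw independent uniform unit vectors $\xi_x\in\mathbb{C}^n$. A
coherent state with mean photon number $E'$ in the mode $\xi_x$, with a uniformly
random overall phase, is
\[
\sigma_x(E')=\sum_j\pi_{E'}(j)\proj{\xi_x^{\otimes j}},
\]
where $\pi_{E'}$ is the Poisson distribution. With probability $1-3\theta$, Alice
uses the above encoder and sends $\sigma_x(E)$. Otherwise she sends one of three
decoys, each with probability $\theta$. The first is a phase-randomized coherent
state of mean photon number $E$ in a fresh uniformly random mode. The other two
are $\sigma_{x'}(E_\pm)$, with a fresh uniform label $x'$ and
$E_\pm\equiv(1\pm\gamma)E$. The mean photon number is $E$ for every message and
key.

Let $\mathcal{W}$ be the set of integers $j$ with $|j-E|\le w$. We have
$\ln[\pi_{E_\pm}(j)/\pi_E(j)]=j\ln(1\pm\gamma)\mp\gamma E$. Since
$\ln(1+t)\ge t/(1+t)$, this is at least $\gamma^2E$ for one choice of sign
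whenever $j\notin\mathcal{W}$. Hence
\begin{equation}\label{eq:poisson}
\pi_E(j)\le\theta^2\bigl[\pi_{E_+}(j)+\pi_{E_-}(j)\bigr]\qquad(j\notin\mathcal{W}).
\end{equation}

\emph{Choice of code and error.} Bob measures the total photon number $j$ and
decodes in that sector. For $j\in\mathcal{W}$, apply Lemma~\ref{lem:code} with
$v_x=\xi_x^{\otimes j}$, $D=D_n(j)$, and $p=j_*/j\in[1,2]$. Call the resulting
quantities $\tau_{m,j}$, $\rho_j$, and $B_j$. Since $D_n(pj)\ge2^h$, we have
$\E B_j\le C_1h$, and the expected decoding error is at most $\theta/3$. There
are $O(n^{3/2})$ elements in $\mathcal{W}$. By Markov's inequality, some choice
of the $\xi_x$ satisfies
\[
\sum_{j\in\mathcal{W}}B_j\le3C_1h|\mathcal{W}|\le n^3
\]
and has a total decoding error of at most $\theta$ from these sectors. Counting
the decoys and (\ref{eq:poisson}), the error of the protocol is at most
$\theta+3\theta+2\theta^2\le\eps$.

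\emph{Security.} For $j\in\mathcal{W}$ and large $n$, concavity of $\varphi$
gives
\[
(1-1/p)\ell-h+\varphi(j)\le1+(j_*-j)\bigl[\ell/j_*-\varphi'(j_*)\bigr]
\le1-\tfrac12y\nu\beta=1-4\log n .
\]
The last term in Lemma~\ref{lem:code}(a) is therefore at most
$(4/n)\Tr\Gamma/D_n(j)\le2\theta^2\Tr\Gamma/D_n(j)$.

Now let $\Gamma$ be any element of Eve's POVM, and let $\Gamma_j$ be its
compression to the $j$-photon sector. The probability of this outcome is
\[
p_\Gamma=\sum_j\Bigl\{(1-3\theta)\pi_E(j)\Tr\Gamma_j\rho_j
+\theta\pi_E(j)\frac{\Tr\Gamma_j}{D_n(j)}
+\theta\bigl[\pi_{E_+}(j)+\pi_{E_-}(j)\bigr]\Tr\Gamma_j\rho_j\Bigr\}.
\]
The decoys are independent of the message, so
\[
p_\Gamma\sum_m\Bigl|p(m|\Gamma)-\frac1{|\cM|}\Bigr|
\le(1-3\theta)\sum_j\pi_E(j)\sum_m\bigl|\Tr\Gamma_j(\tau_{m,j}-\rho_j/|\cM|)\bigr|
\le2\theta\,p_\Gamma .
\]
For $j\in\mathcal{W}$, the last inequality uses Lemma~\ref{lem:code}(a) and the
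first two terms of $p_\Gamma$. For $j\notin\mathcal{W}$, it uses the trivial
bound $2\Tr\Gamma_j\rho_j$ on the sum over $m$, together with (\ref{eq:poisson})
and the third term. This proves pointwise security.
\end{proof}

\begin{corollary}[Shot-noise limit]\label{cor:shot}
Consider strong coherent-state protocols for the noiseless channel, under either
security criterion.
\begin{enumerate}
\item Fix $0<\eps\le1/10$, $N_0>0$, and $0<R<g(N_0)-\log(1+N_0)$. For
$N_0\le N\le n/\log^2n$, the shortest key that locks $nR$ bits in $n$ modes with
$\Nt=nN$ photons, with error and leakage at most $\eps$, has length
\[
\Theta\bigl(\sqrt{n/N}\bigr)=\Theta\bigl(nR/\sqrt{\Nt}\bigr).
\]
\item For fixed $N>0$, the capacity is zero if $\kappa(n)=o(\sqrt n)$. It equals
$g(N)-\log(1+N)$ if $\kappa(n)/\sqrt n\to\infty$ and $\kappa(n)=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $N\log(1+1/N)$ is increasing and bounded by $\log e$. Thus
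Corollary~\ref{cor:coh} and Theorem~\ref{thm:cohprot} give everything except the
upper bound $g(N)-\log(1+N)$. For this, the argument of Ref.~\cite{Guha} extends
to mixtures. Let $Y$ be the outcome of heterodyne detection and let $\alpha$ be
the amplitude sent. Then
\[
(1-2\eps)\ell-\kappa-2\le I(M;A^n)-I(M;Y)\le I(M\alpha;A^n)-I(M\alpha;Y)
\le n[g(N)-\log(1+N)].
\]
The first inequality is obtained as in (\ref{eq:equal}), and the second is data
processing conditioned on $M$. The third expression is $n\log e$ plus the
difference between the von Neumann and Wehrl entropies of the average state. As
shown in Ref.~\cite{Guha}, monotonicity of relative entropy implies that this
difference is largest for the thermal state of the same energy.
\end{proof}

\begin{remark}
The rate of a strong coherent-state protocol with sublinear key never exceeds
$\log e$, which suggests that bright light is of little use \cite{Guha}.
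Corollary~\ref{cor:shot} shows that it does shorten the key. With $N=n$,
Theorem~\ref{thm:cohprot} locks almost $n\log e$ bits with a key of $O(\log n)$
bits.
\end{remark}

\begin{remark}
Over the pure-loss channel of transmissivity $1/2$, Bob and Eve both receive
$\ket{\alpha/\sqrt2}$. Hence Corollary~\ref{cor:shot}, with $N$ replaced by
$N/2$, also describes weak coherent-state protocols for that channel.
\end{remark}

\subsection{The erasure channel}

Define $R_d\equiv\frac{\log e}2\sum_{i=2}^d\frac1i$. We have $R_2\approx0.36$ and
$R_d>\frac12\log d-0.31$, while the classical capacity of $\mathcal{E}_d$ is
$\frac12\log d$.

\begin{theorem}\label{thm:eraprot}
For every $d\ge2$ and $0<R<R_d$ there are $c,C>0$ with the following property. If
$e^{-cn}\le\eps\le c$, then there is a weak protocol for
$\mathcal{E}_d^{\otimes n}$ with $\ell=\lceil nR\rceil$, error and leakage at
most $\eps$, and $\kappa\le C\sqrt{n\ln(1/\eps)}$.
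\end{theorem}

\begin{proof}
Let $\varphi\equiv\log D_d$, so that $\varphi(1)=\log d$ and
$\varphi'(1)=2R_d\le\log d$. Fix $\nu>0$ with $R<(1-\nu)R_d$, and set
\begin{gather*}
\theta\equiv\eps/8,\qquad w\equiv\sqrt{n\ln(1/\theta)},\qquad
y\equiv\nu^{-1}\log(n^2/\theta),\\
b\equiv\lfloor(n/2-w)\log d+\log\theta\rfloor,\qquad
h\equiv\lceil(n/2+w)\log d+y\rceil .
\end{gather*}
As $c\to0$, the quantities $1/n$, $w/n$, and $y/n$ tend to zero uniformly. In
particular $\ell\le b$ for small $c$, and (\ref{eq:key}) gives the stated key
length.

The signal for each label is a product of $n$ independent uniformly random qudit
states. By Hoeffding's inequality, the number $j$ of qudits that a given party
receives satisfies $|j-n/2|\le w$, except with probability at most $\theta$. Fix
a received set of such a size, and apply Lemma~\ref{lem:code} with $D=d^j$ and
with $p>1$ defined by $j\varphi(p)=h$. Bob's expected error is at most $\theta$.

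As $c\to0$, we have $p\to1$ and $j\varphi'(p)/n\to R_d$. For small $c$, concavity
thus gives
\[
h-j\log d\ge(p-1)j\varphi'(p)\ge\frac{(1-1/p)\ell}{1-\nu}.
\]
It follows that $(1-1/p)\ell-h+j\log d\le-\nu(h-j\log d)\le-\nu y$. Summing
Lemma~\ref{lem:code}(a) over a POVM bounds the leakage from this set by
$2\theta+2B\theta/n^2$. Its expectation is at most $4\theta$, because
$\E B\le C_1h\le n^2$.

Including the atypical sets, the expected error is at most $2\theta$ and the
expected leakage is at most $6\theta$. For some choice of signals their sum is at
most $\eps$.
\end{proof}

The averaged criterion is the appropriate one here. Eve receives all $n$ qudits
with probability $2^{-n}$, so pointwise security would turn weak locking into
strong locking (compare Remark~1 of Ref.~\cite{Winter}).

\begin{corollary}\label{cor:era}
For every $d\ge2$, the weak locking capacity of $\mathcal{E}_d$ with budget
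$\kappa(n)$ is at least $R_d$ if $\kappa(n)/\sqrt n\to\infty$, and is zero
otherwise.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:eraprot}. Otherwise
$\kappa(n)\le C\sqrt n$ for some $C$ and infinitely many $n$. Given $R>0$, take
$c$ from Theorem~\ref{thm:era} and fix $\eps\le c$ with $c\sqrt{\ln(1/\eps)}>C$.
For all large $n$ in this sequence, no protocol within the budget has rate $R$
and error and leakage at most $\eps$.
\end{proof}

\begin{example}[Non-additivity]
Guha \emph{et al.}\ observed that weak locking capacity would be non-additive if
it vanished for the 50\% erasure channel. Smith and Smolin \cite{SS09} give
channels $\mathcal{R}_d$ with classical capacity at most $2$ such that
$\mathcal{R}_d\otimes\mathcal{E}_d$ has quantum capacity at least
$\frac12\log d$. For any budget $O(\sqrt n)$, the two weak locking capacities
therefore sum to at most $2$, while the joint capacity is at least
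$\frac12\log d$. If $\kappa(n)/\sqrt n\to\infty$, the premise of this argument is
false.
\end{example}

\begin{example}[A symmetric channel without fluctuations]
Winter's channel \cite{Winter} divides a state in the symmetric subspace of two
qudits between Bob and Eve. Like $\mathcal{E}_d$, it has zero private capacity.
On inputs $\xi\otimes\xi$, however, each party receives exactly $n$ qudits. The
proof of Theorem~\ref{thm:eraprot} then applies with $n/2$ replaced by $n$ and
with $w=0$. For fixed $\eps$, it gives every rate below $2R_d$ with $O(\log n)$
bits of key. The square-root law is thus not a consequence of zero private
capacity alone.
\end{example}

\section{Conclusion}

We have shown that the locking capacity can depend on which sublinear key length
is permitted. In the two settings studied here, the transition occurs at
$\sqrt n$ bits. For mixtures of coherent states on a noiseless channel, the rate
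bound of Guha \emph{et al.}\ cannot be improved, and at fixed brightness no
positive rate is possible with a logarithmic key. For the 50\% erasure channel,
the same obstruction applies to all inputs, and the order of the key is
determined as a function of both $n$ and $\eps$.

Several questions remain open. Our bounds differ by constant factors, and it
would be interesting to find the optimal coefficient of $\sqrt n$. We do not know
whether coherent-state protocols can reach vanishing error and leakage at a
positive rate with a budget of $C\sqrt n$ bits. For very weak signals,
Theorem~\ref{thm:coh} permits a message longer than $(\kappa+1)\sqrt{\Nt}$ by a
factor logarithmic in the number of modes, and we do not know whether that factor
is needed. Finally, one can ask whether some finite-dimensional channel has its
transition at a power of $n$ other than one half.

\appendix

\section{Proof of Lemma~\ref{lem:code}}

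(a) Choose each $f_s$ uniformly at random among the balanced maps, independently
for different blocks and seeds. Fix a set $\mathcal{A}$ of $|\cM|$ labels and a
set $\mathcal{B}\subseteq\cM$. The number of pairs $(x,s)$ with $x\in\mathcal{A}$
and $f_s(x)\in\mathcal{B}$ is a sum of independent hypergeometric variables, with
$|\cM|Q$ draws in all. Hoeffding's bound on the moment generating function also
holds for sampling without replacement \cite{Hoeff}. The count therefore exceeds
its mean by $\theta|\cM|Q$ with probability at most $e^{-2\theta^2|\cM|Q}$. There
are at most $2^{(h+1)|\cM|}$ pairs $(\mathcal{A},\mathcal{B})$, so some choice of
maps avoids all these events. For this choice, $f_s(x)$ is within $\ell_1$
distance $2\theta$ of uniform when $s$ is uniform and $x$ is uniform on any set
of $|\cM|$ labels. By averaging, the same holds for larger sets.

By the triangle inequality, it suffices to treat $\Gamma=\proj\phi$ for a unit
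vector $\phi$. Put $w_x\equiv2^{-h}|\langle\phi|v_x\rangle|^2$ and write
$w_x=\int_0^\infty\mathbf{1}\{x\in\mathcal{A}_t\}\,dt$, where
$\mathcal{A}_t\equiv\{x:w_x>t\}$. A level set with at least $|\cM|$ elements
contributes at most $2\theta|\mathcal{A}_t|\,dt$ to the left side of (a). These
contributions total at most $2\theta\sum_xw_x=2\theta\Tr\Gamma\rho$. A smaller
level set contributes at most $2|\mathcal{A}_t|\,dt$. These contributions total
at most twice the sum of the $|\cM|$ largest $w_x$. By H\"older's inequality,
that sum is at most $2^{-h}B^{1/p}|\cM|^{1-1/p}$. Finally $B^{1/p}\le B$, because
$B\ge1$.

(b) The decoding bound is that of Hausladen \emph{et al.}\ \cite{HJSWW}. If $Z$
is the Gram matrix of a block, the square-root measurement identifies $x$ with
probability $[(\sqrt Z)_{xx}]^2$. From $\sqrt t\ge(3t-t^2)/2$, this is at least
$1-\sum_{x'\ne x}|Z_{xx'}|^2$. Each term of the sum has mean $1/D$.

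For the bound on $B$ we use a theorem of Gu\'edon and Rudelson (Theorem~3 in the
arXiv version of Ref.~\cite{GR}), specialized to the Euclidean ball. Let
$X_1,\dots,X_J$, with $J\ge2$, be independent copies of a random unit vector $X$
in a real Euclidean space. Let $2\le q\le4$ and
$\mu\equiv\sup_{\|\phi\|\le1}\E|\langle\phi,X\rangle|^q$. The theorem states that
\[
\E\sup_{\|\phi\|\le1}\Bigl|\frac1J\sum_{i=1}^J|\langle\phi,X_i\rangle|^q
-\E|\langle\phi,X\rangle|^q\Bigr|\le A^2+A\sqrt\mu,\qquad A^2=C\frac{\log J}J,
\]
with $C$ universal. Hence
$\E\sup_\phi\sum_i|\langle\phi,X_i\rangle|^q\le2J\mu+2C\log J$. We apply this to
$\mathbb{C}^D$ with the real inner product
$\operatorname{Re}\langle\cdot|\cdot\rangle$, taking $J=2^h$ and $q=2p$, so that
$J\mu\le1$. We have
$|z|^q\le2(|\operatorname{Re}z|^q+|\operatorname{Im}z|^q)$, and replacing $\phi$
by $i\phi$ turns imaginary parts into real parts. Thus $\E B\le C_1h$.

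(c) Lieb and Solovej \cite[Theorem~2.1]{LS} proved the following. For any convex
function $F$, the mean of $F(|\langle\phi|\xi^{\otimes j}\rangle|^2)$ is
maximized, over unit vectors $\phi$ in the symmetric subspace, by a tensor power.
For $F(t)=t^p$ the maximum is
\[
(n-1)\int_0^1t^{pj}(1-t)^{n-2}dt=\frac1{D_n(pj)} .
\]
For the second inequality we use induction on $j$, the case $j=1$ being the
integral just computed. Write $\phi=\sum_i\phi_i\otimes\ket i$ and
$v=\xi_1\otimes\cdots\otimes\xi_{j-1}$. Averaging over $\xi_j$ and then applying
Minkowski's inequality gives
\[
\E|\langle\phi|v\otimes\xi_j\rangle|^{2p}
=\frac{\E\bigl(\sum_i|\langle\phi_i|v\rangle|^2\bigr)^p}{D_d(p)}
\le\frac{\bigl(\sum_i\|\phi_i\|^2D_d(p)^{-(j-1)/p}\bigr)^p}{D_d(p)}
=\frac1{D_d(p)^j}.
\]
This completes the proof.\qed

\end{document}
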